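\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The Measurement Complexity of Optimal Channel Assignment in D2D Networks with Unknown Correlated Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many noisy throughput measurements are needed to solve the Channel Assignment Problem (CAP) in a Device-to-Device (D2D) network whose fading law is unknown. The network has $n$ links and any topology. Its gains combine independent fast fading of any distribution with shadowing of bounded depth and arbitrary dependence. Let $R$ bound the total mean interference-to-noise ratio of a receiver. We prove that $(n/\eps)^{\Theta(\log\min\{R,n\})}$ measurement slots are necessary and sufficient to find an assignment whose expected sum data rate is within an additive $\eps$ of the optimum. For bounded $R$ this is polynomial, although the number of assignments and the number of parameters of the fading law are both exponential. The bound is attained by a Binary Log-linear Learning Algorithm (BLLA) that reuses old measurements whenever it can certify them, and that stays within this budget over an infinite run. Adaptivity is essential: a measurement schedule fixed in advance needs $(n/\eps)^{\Omega(\log n)}$ slots even for $R=2$. With no assumption on the interfering gains, the same algorithm uses a subexponential number of slots.
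\end{abstract}

\section{Introduction}
The Base Station (BS) of an underlay D2D network must assign channels to links whose gains it does not know. Ali, Coucheney and Coupechoux~\cite{ali} proposed to learn the assignment from measured throughputs, so that no fading model is required. They cast CAP as a noisy potential game and studied how many samples \emph{per revision} let BLLA select the optimum.

The network, however, pays for the \emph{total} number of samples. BLLA draws new samples at every revision, and the general bounds on its number of revisions are exponential in the number of links~\cite{maddux}. The NP-hardness of CAP does not justify this cost, since it limits computation and not measurement. Nor is it enough to estimate the channel first. When interfering gains are dependent, their joint law has exponentially many parameters, and its low-order marginals do not determine the optimal assignment.

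This paper asks how many measurements an optimal assignment really costs when the fading law is unknown.

\subsection{Contributions}
\begin{itemize}
\item \emph{Measurement complexity:} The answer is $(n/\eps)^{\Theta(\log\min\{R,n\})}$ (Theorem~\ref{thm:law}). Thus the exponent is proportional to the interference level in decibels until $R$ reaches $n$. The error $\eps$ is on the whole sum data rate. Hence, for bounded $R$, an exactly optimal assignment costs polynomially many slots whenever the optimality gap is inverse polynomial.

\item \emph{Learning algorithm:} We give a procedure that predicts the expected rate of any link under any assignment. It either certifies the prediction by a convex program or asks for more measurements, and it can ask only a bounded number of times (Theorem~\ref{thm:upper}). BLLA equipped with it eventually stops measuring and becomes noiseless BLLA (Theorem~\ref{thm:blla}). For completely arbitrary interfering gains the budget is $\exp(O(n^{1/3}\log^2(n/\eps)))$ (Theorem~\ref{thm:any}).

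\item \emph{Necessity of learning:} No schedule of measurements fixed in advance is polynomial, even for $R=2$ (Theorem~\ref{thm:open}). Closed-loop learning therefore has a superpolynomial advantage over open-loop sounding.
\end{itemize}

These results count measurements. Finding the maximizer of the learned objective may still take exponential computation. The constants in the exponents are large and have not been optimized.

\subsection{Related literature and comparison}
The closest work is~\cite{ali}, together with the analyses of noisy log-linear learning and noisy annealing in~\cite{leslie,bouttier,maddux}. These treat the objective as a black box and give no polynomial bound on the total number of samples. Efficient measurement guarantees exist for simpler interference models: a known conflict graph~\cite{lelarge}, orthogonal allocation~\cite{zaf}, and a binary interference graph to be recovered~\cite{yang}. With additive interference, no-regret learning gives approximation ratios rather than the optimum~\cite{asg}, and guarantees under fading use the independent Rayleigh law~\cite{dams}. We know of no earlier subexponential upper bound, and no superpolynomial lower bound, for CAP with unknown dependent fading.

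Our starting point is the integral formula of Hamdi~\cite{hamdi}. It shows that the rate lost to a set of interferers is a coverage function of that set. Such functions can be recovered from exact queries at a cost proportional to the size of their universe~\cite{ch}, which here may be exponential. They can also be learned on average over the sets~\cite{fk}, which does not suffice for optimization. Learning them on all sets from noisy values meets a statistical query barrier in general~\cite{ghru,feldman}. We show that fading supplies enough structure to avoid this barrier, and we determine how much.

Several tools come from learning theory. Compressing products one factor at a time, using the positivity of a mixture, appears in~\cite{liuli,dk}. There the cost grows with the number of mixture components and the learner sees full samples. Here the number of components is unbounded and a receiver sees one scalar per slot. Our table of prefixes follows the learning of weighted automata~\cite{beimel}, and the predict-or-abstain protocol is that of~\cite{kwik}. Lemma~\ref{lem:det} is the determinant argument of linear bandits~\cite{dani}. The dimension bound behind Theorem~\ref{thm:any} adapts the heavy-coordinate decomposition of Diakonikolas, Kane and Ren~\cite{dkr}. The lower bounds use hidden parities, as in~\cite{feldman}, and moment matching, as in~\cite{lns}.

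Section~\ref{sec:model} gives the model. Section~\ref{sec:game} develops the structure of the noisy potential game. The algorithm and its guarantees are in Section~\ref{sec:learn}, the lower bounds in Section~\ref{sec:lower}, and conclusions in Section~\ref{sec:concl}. The longer proofs are in the Appendix.

\section{D2D Network Model}\label{sec:model}
There are $n\ge2$ links, called UEs, and $q$ orthogonal channels, with $2\le q\le n$. A cellular UE has a fixed channel. A D2D UE may use any one channel. Let $X$ be the set of channel assignments.

\subsection{Channel Model}
Powers are normalized by the noise power. Let $s_i$ be the signal power at receiver $i$, and $y_{ji}$ the power that it receives from transmitter $j$. Under $a\in X$, the expected data rate of UE $i$, in nats per unit bandwidth, is
\begin{equation}\label{eq:rate}
\nu_i(a)=\E\log\Big(1+\frac{s_i}{1+\sum_{j\ne i:\,a_j=a_i}y_{ji}}\Big).
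\end{equation}

In a \emph{slot}, one assignment $a$ is played and every receiver obtains one measurement. The joint law of these measurements, given the past, depends only on $a$. That of receiver $i$ has mean $\nu_i(a)$ and second moment at most a constant $\Gamma\ge1$. We also assume $\E s_i\le\Gamma$. The realized rate under a fresh draw of the gains is one such measurement, because $\log^2(1+s)\le s$. Further estimation noise is allowed and may be unbounded.

\begin{defn}[Composite fading]\label{def:class}
Let $B\ge1$ and $2\le R\le\infty$. A network belongs to $\mathcal N(n,R,B)$ if, for each receiver $i$, one can write $y_{ji}=b_{ji}x_{ji}$ so that:
\begin{enumerate}
\item $b_{ji}\in[1,B]$ for all $j\neq i$;
\item the variables $x_{ji}\ge0$, $j\ne i$, are independent of one another and of $(s_i,(b_{ji})_j)$;
\item $\sum_{j\ne i}\E y_{ji}\le R$.
\end{enumerate}
\end{defn}

The factor $x_{ji}$ contains path loss, static shadowing and fast fading. Its law is arbitrary and may differ between pairs. The factor $b_{ji}$ is time-varying shadowing of depth at most $B$. The joint law of $(s_i,(b_{ji})_j)$ is arbitrary. Independent Rayleigh fading is a special case with $B=1$. The BS knows only $n,q,R,B,\Gamma$ and the channels of the cellular UEs. We write $R_*=\min\{R,n\}$. All implied constants depend only on $B$ and $\Gamma$.

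\subsection{Problem Formulation}
As in~\cite{ali}, CAP is the maximization of the expected sum data rate $\phi(a)=\sum_i\nu_i(a)$. Throughout, $0<\eps\le1$.

\begin{defn}[Measurement complexity]
$M(n,R,\eps)$ is the least number of slots with which some algorithm, on every network in $\mathcal N(n,R,B)$, outputs with probability at least $2/3$ an assignment $a$ with $\phi(a)\ge\max\phi-\eps$. The algorithm may be randomized and may choose each assignment after seeing all earlier measurements. $M_{\rm open}(n,R,\eps)$ is defined likewise, except that the assignments played are chosen before any measurement is seen.
\end{defn}

\section{Structure of the Noisy Potential Game}\label{sec:game}
When each UE's utility is its marginal contribution to the sum data rate, CAP is a noisy potential game in the sense of~\cite{ali}: the expected utilities have the exact potential $\phi$. We show that the terms of $\phi$ are inner products in a Hilbert space, that all inner products we need can be measured, and that the relevant vectors lie near a subspace of small dimension.

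Fix a receiver and a channel available to it, and drop their indices. Number the other D2D UEs $1,\dots,m$, where $m<n$. Let $y_0$ be the interference from cellular UEs on this channel. For $S\subseteq[m]$, let $f(S)$ be the expected rate when exactly the D2D UEs in $S$ share the channel. Any $S$ can be played, by moving the remaining D2D UEs to another channel.

Let $\omega=(s,y_0,b_1,\dots,b_m)$ have law $P$. For $t>0$, define
\begin{align*}
\mu(dt,d\omega)&=t^{-1}(1-e^{-ts})e^{-t(1+y_0)}\,dt\,P(d\omega),\\
\psi_j(t)&=1-\E e^{-tx_j},\qquad u_j=\psi_j(tb_j).
\end{align*}

\begin{proposition}\label{prop:rep}
We have $f(S)=\int\prod_{j\in S}(1-u_j)\,d\mu$. The marginal of $\mu$ in $t$ has density $e^{-t}\vartheta(t)$, where $\vartheta$ is nonincreasing and at most $\Gamma$.
\end{proposition}
\begin{IEEEproof}
Frullani's integral gives
\begin{equation}\label{eq:frullani}
\log\Big(1+\frac{s}{1+I}\Big)=\int_0^\infty\frac{1-e^{-ts}}{t}\,e^{-t(1+I)}dt .
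\end{equation}
Put $I=y_0+\sum_{j\in S}b_jx_j$, and average first over the $x_j$. The second claim holds because $(1-e^{-ts})e^{-ty_0}/t$ is nonincreasing and at most $s$.
\end{IEEEproof}

We use the parameters
\begin{equation}\label{eq:par}
\alpha=\frac{\eps}{n},\quad \delta=\frac{\alpha}{4n\sqrt\Gamma},\quad L=\Big\lceil\log\frac{64\Gamma}{\delta^2}\Big\rceil,
\end{equation}
\begin{equation}\label{eq:K}
K=\lceil C_0L\log R_*\rceil,\qquad \eta=4\Gamma e^{-K/4},
\end{equation}
where the constant $C_0\ge2$ is fixed below. Note that $L=\Theta(\log(n/\eps))$.

An \emph{estimate of accuracy $\rho$} is an approximation within $\rho$ of $\E f(S)$, for a fixed or random set $S$. By the median of means, it costs $O(\rho^{-2}\log(1/\xi'))$ slots and fails with probability at most $\xi'$. The next two lemmas assume that their estimates do not fail.

\begin{lemma}[Weights]\label{lem:w}
From $O(n)$ estimates of accuracy $\Omega(\alpha^2/n)$, one can either conclude that $0\le f\le\alpha$, or compute $w_1,\dots,w_m\in(0,1]$ such that $u_j\le w_j$ whenever $t\le2K$, and
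$W:=\sum_jw_j\le10B^2KR_*$.
\end{lemma}

In the first case the receiver always predicts $0$, and we do not consider it further. In the second case, restrict $\mu$ to $t\le2K$ and adjoin bits $h_1,\dots,h_m$ that, given $(t,\omega)$, are independent with means $u_j/w_j$. Call the resulting measure $\tilde\mu$; its mass is at most $\Gamma$. In $L^2(\tilde\mu)$, define
\begin{equation}
v_S=\prod_{j\in S}(1-w_jh_j).
\end{equation}
Then $0\le v_S\le1$, and Proposition~\ref{prop:rep} gives
\begin{equation}\label{eq:tail}
|f(S)-\ip{v_S}{v_\emptyset}|\le\Gamma e^{-2K}\le\eta .
\end{equation}

The bits $h_j$ are only a device of the analysis. A transmitter cannot be placed on a channel twice, so moments that involve $u_j^2$ cannot be measured directly. Replacing $u_j$ by the two-valued variable $w_jh_j$ removes this obstacle. Keeping the $w_j$ small keeps the dimension small.

\begin{lemma}[Inner products]\label{lem:gram}
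For any $S,S'\subseteq[m]$, one can compute $\ip{v_S}{v_{S'}}$ within $\eta$ from $K+1$ estimates of accuracy $e^{-2K}$.
\end{lemma}

\begin{lemma}[Dimension]\label{lem:dim}
Every $v_S$ is within $\delta/2$ of a common subspace of dimension at most
$D=\exp(C_1L\log(C_0R_*))$, where $C_1$ does not depend on $C_0$.
\end{lemma}
\begin{IEEEproof}[Proofs of Lemmas~\ref{lem:w}--\ref{lem:dim}]
See Appendix~\ref{app:struct}.
\end{IEEEproof}

Put $\bar r=n\lceil6\Gamma D^2/\delta^2\rceil$. We fix $C_0$ so that
\begin{equation}\label{eq:star}
16\,n\,\bar r^{\,2}\eta\le\delta^2 .
\end{equation}
This is possible with $C_0$ depending only on $B$ and $\Gamma$. Indeed, \eqref{eq:star} asks that $K$ exceed a quantity of order $L\log(C_0R_*)$, whereas $K\ge C_0L\log R_*$ and $R_*\ge2$.

\section{Learning with Reuse of Measurements}\label{sec:learn}
The subspace of Lemma~\ref{lem:dim} depends on the unknown fading law. The algorithm discovers it gradually.

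For each channel, a receiver keeps a list of sets $A_1=\emptyset,A_2,\dots,A_r$. Write $A^j=A\cap[j]$. Let $\mathcal A$ consist of $\emptyset$ and the sets $A_l^{j-1}$ and $A_l^{j-1}\cup\{j\}$, for $l\le r$ and $j\in[m]$. Then $|\mathcal A|\le2nr$. The receiver stores a symmetric table $\hat G$ of the approximations of $\ip{v_A}{v_{A'}}$, $A,A'\in\mathcal A$, given by Lemma~\ref{lem:gram}. Let $Q=\hat G+|\mathcal A|\eta I$, and let $e_A$ denote the standard basis of $\mathbb R^{\mathcal A}$.

\begin{defn}[Certificate]
Let $S\subseteq[m]$, let $c^0=(1,0,\dots,0)$, and let $c^1,\dots,c^m$ lie in the Euclidean unit ball of $\mathbb R^r$. Put
\begin{equation}\label{eq:z}
z^j=\sum_{l}c^{j-1}_l\,e_{A_l^{j-1}\cup(S\cap\{j\})}-\sum_l c^j_l\,e_{A_l^j}.
\end{equation}
The vectors $c^j$ are a certificate for $S$ if
\begin{equation}\label{eq:cert}
\max_{j\in[m]}\,(z^j)^{\!\top}Qz^j\le9\delta^2 .
\end{equation}
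The associated prediction is $\hat f(S)=\sum_lc^m_l\,\hat G(A_l,\emptyset)$.
\end{defn}

To answer a request for $f(S)$, the receiver minimizes the left side of~\eqref{eq:cert} to within $\delta^2$, using a fixed deterministic solver. If this yields a certificate, it returns $\hat f(S)$ and uses no slot. Otherwise it appends $S$ to its list, measures the missing entries of $\hat G$, and tries again. The list is never allowed to exceed $\bar r$ sets; if it would, the receiver returns $0$.

We call this procedure \textsc{Predict}, and write $\hat\phi(a)$ for the sum of the answers of the $n$ receivers under $a$. Algorithm~\ref{alg} inserts it into BLLA.

\begin{algorithm}
\caption{BLLA with Certified Reuse}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} For each receiver and available channel, compute the weights and the table of the list $(\emptyset)$. Choose any $a\in X$ and a temperature $\tau>0$.
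\Loop
\State The BS draws a D2D UE and a trial channel uniformly. Let $a'$ be the trial assignment.
\State The receivers run \textsc{Predict} for $a$ and $a'$. Slots are used only if a list grows.
\State The BS replaces $a$ by $a'$ with probability
\Statex \hfil$\big(1+e^{(\hat\phi(a)-\hat\phi(a'))/\tau}\big)^{-1}$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Number of Measurements and Convergence}

\begin{theorem}\label{thm:upper}
Let the network belong to $\mathcal N(n,R,B)$ and let $0<\xi\le1/3$. Over any sequence of requests, possibly infinite and adaptively chosen, \textsc{Predict} uses at most
\begin{equation}\label{eq:budget}
(n/\eps)^{O(\log R_*)}\log(1/\xi)
\end{equation}
slots in total. With probability at least $1-\xi$, every answer is within $\eps/n$ of the true expected rate, and is computed in time polynomial in~\eqref{eq:budget}.
\end{theorem}
\begin{IEEEproof}
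See Appendix~\ref{app:upper}.
\end{IEEEproof}

Each rate is predicted separately. The same measurements therefore serve other objectives, such as weighted sums or the minimum rate.

\begin{theorem}\label{thm:blla}
Under the same assumptions, Algorithm~\ref{alg} never exceeds the budget~\eqref{eq:budget}, whatever $\tau$. With probability at least $1-\xi$, after finitely many revisions it coincides with noiseless BLLA for a fixed potential $\hat\phi$ with $\max_a|\hat\phi(a)-\phi(a)|\le\eps$. In that case:
\begin{enumerate}
\item the long-run average of $\phi$ is at least $\max\phi-2\eps-\tau n\log q$;
\item if every non-optimal assignment loses more than $2\eps$, then all maximizers of $\hat\phi$, which are its stochastically stable states, solve CAP.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

Definition~\ref{def:class} can be dropped at a higher, but still subexponential, cost.

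\begin{theorem}\label{thm:any}
Let the gains have any joint law with $\E s_i\le\Gamma$. With $w_j=1$ and suitable $K$ and $D$, Theorems~\ref{thm:upper} and~\ref{thm:blla} hold with the budget
$\exp\big(O(n^{1/3}\log^2(n/\eps))\big)\log(1/\xi)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:any}.
\end{IEEEproof}

\section{Optimality and the Need for Adaptivity}\label{sec:lower}
The lower bounds use only two channels. They hold even when each measurement is the exact realized rate, and for any fixed shadowing depth $B>1$.

\begin{theorem}\label{thm:law}
Fix $B>1$ and $\Gamma\ge1$. There are $c,C,n_0>0$ such that, for $n\ge n_0$, $16\le R\le\infty$ and $e^{-n^{1/3}}\le\eps\le1$,
\begin{equation}
(n/\eps)^{c\log R_*}\le M(n,R,\eps)\le(n/\eps)^{C\log R_*}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
For the upper bound, apply Theorem~\ref{thm:upper} with $\eps/2$ and $\xi=1/3$, request every assignment, and output the best one. For the lower bound, see Appendix~\ref{app:lower}.
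\end{IEEEproof}

\begin{theorem}\label{thm:open}
Fix $B>1$ and $\Gamma\ge1$. There are $c,n_0>0$ such that, for $n\ge n_0$ and $e^{-n^{1/3}}\le\eps\le1$,
\begin{equation}
M_{\rm open}(n,2,\eps)\ge(n/\eps)^{c\log n}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:open}.
\end{IEEEproof}

For example, let $R$ be constant and $\eps=1$. A closed-loop scheme comes within one nat of the optimal sum data rate after $n^{O(1)}$ slots, while every open-loop scheme needs $n^{\Omega(\log n)}$.

\section{Conclusions}\label{sec:concl}
We have determined, up to a constant factor in the exponent, the number of throughput measurements that CAP requires under unknown composite fading. It is polynomial when the interference level is bounded, and at worst quasi-polynomial. BLLA attains it once past measurements are reused under a certificate. For bounded interference, no fixed schedule does.

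The analysis relies on the unclipped Shannon formula~\eqref{eq:rate} and on independent slots. The best dependence of the exponent on $B$ remains open. So does the complexity for completely arbitrary fading, where Theorems~\ref{thm:any} and~\ref{thm:law} leave a gap.

\appendix

\subsection{Proofs of the Structural Lemmas}\label{app:struct}
Each $\psi_j$ is concave and nondecreasing, with $\psi_j(0)=0$. Hence
\begin{equation}\label{eq:conc}
\psi_j(\lambda t)\le\lambda\psi_j(t)\ \ (\lambda\ge1),\quad \psi_j(t)\le u_j\le B\psi_j(t).
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:w}]
If $R\ge n$, take $w_j=1$. Otherwise, estimate $f(\emptyset)$ within $\alpha/4$. If the estimate is at most $3\alpha/4$, then $f\le f(\emptyset)\le\alpha$. If not, $f(\emptyset)\ge\alpha/2$, and we continue.

Let $\kappa=\int_{t\le1}t\,d\mu$. Since $\vartheta$ is nonincreasing, $\kappa\ge(1-2/e)\vartheta(1)$ and $\int_{t>1}t\,d\mu\le(2/e)\vartheta(1)$. Thus $\int t\,d\mu\le4\kappa$. Splitting the mass of $\mu$ at $t_0=\alpha/(4\Gamma)$ gives
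$\alpha/2\le f(\emptyset)\le\Gamma t_0+4\kappa/t_0$.
Hence $\kappa\ge\kappa_0:=\alpha^2/(64\Gamma)$.

Let $\ell_j=f(\emptyset)-f(\{j\})=\int u_j\,d\mu$. For $t\le1$ we have $u_j\ge t\psi_j(1)$, and for all $t$ we have $u_j\le tB\,\E y_j$. Therefore
\[
\ell_j\ge\kappa\psi_j(1),\qquad \sum_j\ell_j\le4\kappa BR .
\]
From estimates of $f(\emptyset)$ and $f(\{j\})$, shifted upward, obtain $\hat\ell_j\in(\ell_j,\ell_j+\kappa_0/n]$. Their sum $\hat\ell$ is at most $5\kappa BR$. For $t\le2K$, \eqref{eq:conc} gives
\[
u_j\le2KB\psi_j(1)\le2KB\hat\ell_j/\kappa\le10B^2KR\,\hat\ell_j/\hat\ell .
\]
Let $w_j$ be the smaller of $1$ and the last expression.
\end{IEEEproof}

We need a classical approximation of a power (see~\cite{sv}).

\begin{lemma}\label{lem:cheb}
For integers $N,k\ge1$ there is a polynomial $p$ of degree at most $k$ with $|p(\lambda)-\lambda^N|\le2e^{-k^2/(2N)}$ on $[0,1]$. The absolute values of its coefficients sum to at most $3^k$.
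\end{lemma}
\begin{IEEEproof}
Let $Z$ be a sum of $N$ independent uniform signs, and let $T_l$ be the Chebyshev polynomials. Since $\cos^Nx=\E\cos(Zx)$, we have $\lambda^N=\E T_{|Z|}(\lambda)$. Take $p=\E[T_{|Z|}\ind_{|Z|\le k}]$. The error bound follows from $|T_l|\le1$ and Hoeffding's inequality. The coefficient bound follows from $T_{l+1}=2\lambda T_l-T_{l-1}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gram}]
Put $U=S\triangle S'$ and $\lambda=v_{S\cap S'}^{1/K}$, so that
$\ip{v_S}{v_{S'}}=\int v_U\lambda^{2K}d\tilde\mu$.

For $0\le l\le K$, let the random set $S_l$ consist of $U$ and of each $j\in S\cap S'$ independently with probability
\[
\big(1-(1-w_j)^{l/K}\big)/w_j\in[0,1],
\]
with the convention $0^0=1$. Checking the cases $h_j=0$ and $h_j=1$ shows that the average of $v_{S_l}$ over $S_l$ equals $v_U\lambda^l$. By~\eqref{eq:tail}, an estimate of $\E f(S_l)$ of accuracy $e^{-2K}$ is within $2\Gamma e^{-2K}$ of $\int v_U\lambda^ld\tilde\mu$.

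Combine these estimates with the coefficients of the polynomial of Lemma~\ref{lem:cheb}, for $N=2K$ and $k=K$. The error is at most
$2\Gamma e^{-K/4}+2\Gamma\,3^Ke^{-2K}\le\eta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dim}]
Let $\mathcal T$ be the set of numbers $2^le^{-L}$, $l=0,1,\dots$, that are smaller than $4K$. Fix $S$ and put $\Psi(t)=\sum_{j\in S}\psi_j(t)$. Let $t_S$ be the largest point of $\mathcal T$ with $\Psi(t_S)\le2L$, or $0$ if there is none.

\emph{Large $t$.} Suppose $\max\{t_S,e^{-L}\}<t\le2K$. We claim that $\Psi(t)\ge L$. If $t_S=0$, then $\Psi(t)\ge\Psi(e^{-L})>2L$. Otherwise $2t_S\in\mathcal T$, and $\Psi(t)\ge\Psi(2t_S)/2>L$ by~\eqref{eq:conc}. For such $t$,
\[
\E[v_S^2\mid t,\omega]\le\prod_{j\in S}(1-u_j)\le e^{-L}.
\]
The region $t\le e^{-L}$ has mass at most $\Gamma e^{-L}$. Hence $\|v_S\ind_{t>t_S}\|^2\le2\Gamma e^{-L}$.

\emph{Small $t$.} For $t\le t_S$ we have $\sum_{j\in S}u_j\le2BL$. Put $Y=\sum_{j\in S}w_jh_j$. Since $(e^{4w}-1)/w\le54$ on $(0,1]$, we get $\E[e^{4Y}\mid t,\omega]\le e^{108BL}$. Let $d=\lceil80BL\rceil$, write $w_J$ and $h_J$ for products over $J$, and define
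\[
g_S=\ind_{t\le t_S}\sum_{J\subseteq S,\ |J|<d}(-1)^{|J|}w_Jh_J .
\]
On $t\le t_S$, the Bonferroni inequalities give
$|v_S-g_S|\le Y^d/d!\le2^{-d}e^{2Y}$.
The conditional second moment of this error is at most $4^{-d}e^{108BL}\le e^{-L}$. Altogether,
\[
\|v_S-g_S\|^2\le3\Gamma e^{-L}\le\delta^2/16 .
\]

\emph{Compression.} Summing over all $J\subseteq[m]$ with $|J|<d$, let
\[
\Lambda=\sum_Jw_J\le\sum_{l<d}\frac{W^l}{l!}\le e^d(1+W/d)^d .
\]
For $t'\in\mathcal T$, consider the linear map that sends the $J$th vector of an orthonormal basis to $\sqrt{w_J}\,h_J\ind_{t\le t'}$. Its squared Hilbert--Schmidt norm is at most $\Gamma\Lambda$. So its singular values after the first $D_0$ are at most $\sqrt{\Gamma\Lambda/D_0}$.

If $t_S=t'$, then $g_S$ is the image of a vector of squared norm at most $\Lambda$. It is therefore within $\Lambda\sqrt{\Gamma/D_0}$ of the span of the first $D_0$ left singular vectors. This is at most $\delta/4$ for $D_0=\lceil16\Gamma\Lambda^2/\delta^2\rceil\le e^L\Lambda^2$. If $t_S=0$, then $g_S=0$.

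The sum of these spans over $t'\in\mathcal T$ is within $\delta/2$ of every $v_S$. The logarithm of its dimension is at most
\[
\log|\mathcal T|+L+2d\big(1+\log(1+W/d)\big).
\]
Here $|\mathcal T|=O(L+\log K)$, $d=O(L)$ and $W/d=O(C_0R_*\log R_*)$, with constants independent of $C_0$. The lemma follows.
\end{IEEEproof}

\subsection{Proofs of the Upper Bound and of Convergence}\label{app:upper}
Say that a vector is \emph{spanned} by a list of vectors if it is within $\delta$ of a linear combination of them whose coefficient vector has Euclidean norm at most $1$.

\begin{lemma}\label{lem:det}
If no term of the sequence $v_{S_1},\dots,v_{S_r}$ is spanned by its predecessors, then $r\le6\Gamma D^2/\delta^2$.
\end{lemma}
\begin{IEEEproof}
Let $G_l$ be the Gram matrix of the first $l$ terms. By the Schur complement formula, the ratio of $\det(I+G_l/\delta^2)$ to $\det(I+G_{l-1}/\delta^2)$ equals
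\[
1+\min_c\Big(\delta^{-2}\Big\|v_{S_l}-\sum_{k<l}c_kv_{S_k}\Big\|^2+\|c\|^2\Big).
\]
It exceeds $2$, since otherwise $v_{S_l}$ would be spanned.

Project the terms onto the subspace of Lemma~\ref{lem:dim} and onto its orthogonal complement. This gives $G_r=G'+G''$ with both parts positive semidefinite, where $G'$ has rank at most $D$ and trace at most $r\Gamma$, and $G''$ has trace at most $r\delta^2/4$. Hence
\[
2^r\le\det(I+G'/\delta^2)\,e^{\operatorname{tr}G''/\delta^2}\le(1+r\Gamma/\delta^2)^De^{r/4}.
\]
Since $\log(1+x)\le\sqrt x$, we get $0.44\,r\le D\sqrt{r\Gamma}/\delta$, which implies the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
\emph{Budget.} There are at most $n^2$ tables, each with at most $(2n\bar r)^2$ entries. By~\eqref{eq:star}, the numbers $n$, $\bar r$ and $1/\alpha$ are $e^{O(K)}$. So at most $e^{O(K)}$ estimates are ever made, each of accuracy $e^{-O(K)}$. Each uses fresh slots, so a union bound applies although they are chosen adaptively. With $e^{O(K)}\log(1/\xi)$ slots in total, which is~\eqref{eq:budget}, none of them fails except with probability $\xi$.

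Assume from now on that none fails. Let $G$ be the true Gram matrix on $\mathcal A$. Then
\begin{equation}\label{eq:sandwich}
G\preceq Q\preceq G+2|\mathcal A|\eta I .
\end{equation}
In particular, the left side of~\eqref{eq:cert} is convex. Projected subgradient descent minimizes it within $\delta^2$ in time polynomial in $n$, $\bar r$ and $1/\delta$.

\emph{Certified answers are accurate.} Given vectors $c^j$, put $V_j=\sum_lc^j_l\,v_{A_l^j}$, so that $V_0=1$. Since $j\notin A_l^{j-1}$,
\begin{equation}\label{eq:step}
(z^j)^{\!\top}Gz^j=\|v_{S\cap\{j\}}V_{j-1}-V_j\|^2 .
\end{equation}
For a certificate this is at most $9\delta^2$. Multiplication by $v_{S\cap\{j\}}$ does not increase norms, and it maps $v_{S^{j-1}}$ to $v_{S^j}$. By induction, $\|v_{S^j}-V_j\|\le3j\delta$. Using~\eqref{eq:tail}, the Cauchy--Schwarz inequality and~\eqref{eq:star},
\[
|\hat f(S)-f(S)|\le\sqrt r\,\eta+3m\delta\sqrt\Gamma+\eta\le\tfrac34\alpha+2\bar r\eta\le\alpha .
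\]

\emph{The lists stay short.} Suppose that, for every $j\in[m]$, the vector $v_{S^j}$ is spanned by $(v_{A_l^j})_{l\le r}$. Let $c^j$ be the corresponding coefficients. Then $\|v_{S^j}-V_j\|\le\delta$ for all $j$, so~\eqref{eq:step} is at most $4\delta^2$. Moreover $\|z^j\|_2^2\le\|z^j\|_1^2\le4r$. By~\eqref{eq:sandwich} and~\eqref{eq:star},
\[
(z^j)^{\!\top}Qz^j\le4\delta^2+16nr^2\eta\le5\delta^2,
\]
and the solver finds a certificate. In particular, it does so once $S$ is in the list.

Thus, whenever the solver fails on $S$, there is a level $j$ at which $v_{S^j}$ is not spanned by the current list. Charge the failure to this level. That vector is not spanned by the vectors charged earlier to the same level either, since their sets belong to the list. By Lemma~\ref{lem:det}, each level is charged at most $6\Gamma D^2/\delta^2$ times. The list therefore never needs more than $1+6m\Gamma D^2/\delta^2\le\bar r$ sets, and every request receives a certified answer.
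\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:blla}]
The budget follows from Theorem~\ref{thm:upper}. While the tables are unchanged, each assignment is either certified by all receivers, with a fixed value $\hat\phi(a)$, or is not. Give the uncertified assignments the value $0$. From the end of any revision until the next failed certification, the algorithm coincides with BLLA for this fixed function.

That chain is irreducible. So, if some assignment is uncertified, another certification fails almost surely. When no estimate fails, each such failure lengthens a list, and this happens only boundedly often. Hence, almost surely on that event, there is a finite stopping time at which all assignments are certified. From then on $\hat\phi$ is fixed, and $|\hat\phi-\phi|\le n\alpha=\eps$.

By detailed balance, the stationary law is then $\pi(a)\propto e^{\hat\phi(a)/\tau}$. Its entropy $H(\pi)$ is at most $n\log q$, and
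\[
\E_\pi\hat\phi+\tau H(\pi)=\tau\log\sum_ae^{\hat\phi(a)/\tau}\ge\max\hat\phi .
\]
The ergodic theorem gives the first claim. For the second, $\pi$ tends to the uniform law on the maximizers of $\hat\phi$ as $\tau\to0$, and each of these loses at most $2\eps$ in $\phi$.
\end{IEEEproof}

\subsection{Proof for Arbitrary Fading}\label{app:any}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:any}]
Take $\omega=(s,y_0,\dots,y_m)$, $u_j=1-e^{-ty_j}$ and $w_j=1$. Proposition~\ref{prop:rep} and Lemma~\ref{lem:gram} hold unchanged, and $v_S$ is the indicator that $h_j=0$ for all $j\in S$. It suffices to prove Lemma~\ref{lem:dim} with $\log D=O(n^{1/3}L^2)$, for every $K$. Then $K=\lceil C_0n^{1/3}L^2\rceil$ satisfies~\eqref{eq:star} for large $C_0$, and Appendix~\ref{app:upper} applies.

Let $\rho=n^{-1/3}$ and $N=\lceil2\rho n\rceil$. Given $S$, start from $E=\{0,1\}^m$, the set of all values of $h$. While $\tilde\mu(E)>\Gamma e^{-L}$, let $C$ be the set of $j$ with $\tilde\mu(E\cap\{h_j=1\})\le\rho\tilde\mu(E)$, and do one of the following.
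\begin{itemize}
\item If some $j\in S$ is not in $C$, record $j$ and remove from $E$ the piece where $h_j=1$. There $v_S=0$.
\item If $S\subseteq C$, record $0$ and remove from $E$ the piece where $\sum_{j\in C}h_j\le N$. By Markov's inequality it has at least half of the mass of $E$.
\end{itemize}
Each step multiplies the mass by at most $1-\rho/2$, so there are at most $\lceil2L/\rho\rceil$ steps. The record determines the pieces. Over all $S$, there are therefore $n^{O(L/\rho)}$ different pieces.

On a piece of the second kind, $Y=\sum_{j\in S}h_j\le N$, and $v_S$ is within $e^{-L}$ of $(1-Y/N)^{NL}$. By Lemma~\ref{lem:cheb}, it is within $3e^{-L}$ of a polynomial in $h$ of degree $k=\lceil L\sqrt{2N}\rceil$. Approximate $v_S$ by $0$ on the final $E$. The total error in norm is at most $\sqrt{\Gamma e^{-L}}+3e^{-L}\sqrt\Gamma\le\delta/2$.

All these approximations lie in the span of the products of a piece indicator and a monomial of degree at most $k$. Its dimension is $n^{O(Ln^{1/3})}$, and $\log n\le L$.
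\end{IEEEproof}

\subsection{Proof of the Closed-Loop Lower Bound}\label{app:lower}
Notation is local from here on. We first describe what the two lower bounds share. There are two channels, all UEs are D2D, and the measurements are the realized rates. Put
\[
\beta=\frac{B-1}{B+1},\qquad\zeta=\beta e^{-44}.
\]
A gain $y(1-\beta Z)$, with $y$ constant and $|Z|\le1$, has the form of Definition~\ref{def:class} with $x=y(1-\beta)$. Let $k$ be the largest odd integer not exceeding $\log(n/\eps)/(4\log(1/\zeta))$. For $n\ge n_0$,
\begin{equation}\label{eq:k}
3\le k\le n^{1/3},\qquad\Delta:=\zeta^k\ge(\eps/n)^{1/4},
\end{equation}
and $k=\Theta(\log(n/\eps))$.

The network consists of $H=\lceil n^{1/3}/4\rceil$ clusters, each with at most $2n^{2/3}$ links, and of isolated links. Different clusters do not interfere and have independent gains. Each has its own hidden parameter $\theta$, drawn uniformly and independently.

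Call a cluster \emph{solved} if the output loses less than $\Delta$ in it. For large $n_0$, \eqref{eq:k} gives $H\Delta/10\ge\eps$, so an $\eps$-optimal output solves at least $90\%$ of the clusters. If each cluster is solved with probability at most $0.55$, Markov's inequality bounds the probability of success by $0.55/0.9<2/3$. It thus suffices to study one cluster, with the parameters of the others fixed.

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:law}]
Let $m=\min\{\lfloor R/8\rfloor+1,\lfloor n^{1/3}\rfloor\}$. Then $m\ge3$ and $m\ge R_*^{1/4}$.

\emph{The cluster.} It has $k$ groups of $m$ links and one further link, the victim. All signal powers equal $1$. Two links of the same group receive power $8$ from each other, and group links hear nobody else. The victim receives power $y(1-\beta\sigma_j)$ from each group link $j$, where $y=1/(20k)$ and $\sigma_j=\pm1$. The total mean interference powers are $8(m-1)$ and $m/20$, both at most $R$.

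The parameter $\theta$ is a set with one link from each group, so it takes $m^k$ values. Under $P_\theta$, the signs have density $1+\frac12\prod_{j\in\theta}\sigma_j$ with respect to the uniform law $P_0$.

\emph{The victim's rate.} Put
\[
\lambda=e^{-ty}\cosh(ty\beta),\qquad\lambda'=e^{-ty}\sinh(ty\beta),
\]
and $\rho(t)=(1-e^{-t})e^{-t}/t$. By~\eqref{eq:frullani}, when the set $S$ of group links shares its channel, the victim has expected rate
\[
f(S)=\int_0^\infty\rho(t)\Big(\lambda^{|S|}+\tfrac12\ind_{\theta\subseteq S}\,\lambda'^k\lambda^{|S|-k}\Big)dt .
\]
Let $F=\int\rho\lambda^kdt$. We have $0\le\lambda'\le\lambda$ and $\lambda+\lambda'\le1$. If $\theta\subsetneq S$, the bracket is therefore at most $\lambda^k(\lambda+\lambda')\le\lambda^k$. It follows that
\begin{equation}\label{eq:others}
f(S)\le F\qquad\text{if }|S|\ge k\text{ and }S\ne\theta .
\end{equation}
On $[20k,20k+1]$ we have $\lambda'\ge\beta/3$ and $\rho(t)\ge e^{-2t}\ge e^{-42k}$. Hence $f(\theta)\ge F+\Delta$. Finally, $f\le\log2$ always, and $F\ge\log(1+1/1.1)\ge\log2-0.05$, because $k$ interferers have total power at most $0.1$.

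\emph{Solving the cluster identifies $\theta$.} Call a group proper if its links are split as $1$ and $m-1$ between the channels. All proper groups have the same sum rate $g\ge\log2$. A channel carrying $l\ge2$ links of a group gives them at most $l/(8(l-1))\le1/4$ in total. So an improper group has sum rate at most $1/2<g-0.19$.

Thus an assignment with an improper group has value below $kg+F$. If all groups are proper, then $|S|\ge k$, and by~\eqref{eq:others} the value is at most $kg+F$ unless $S=\theta$. For $S=\theta$ it is at least $kg+F+\Delta$. Hence the cluster is solved only if the output has $S=\theta$.

\emph{Information per slot.} Only the victim's measurement depends on $\theta$, and it is a function of $\sum_{j\in S}\sigma_j$. If $\theta\not\subseteq S$, this sum has the same law under $P_\theta$ and $P_0$. Otherwise its likelihood ratio is $1+\chi/2$, where by symmetry
\[
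\chi=\binom{|S|}{k}^{-1}\sum_{J\subseteq S,\ |J|=k}\ \prod_{j\in J}\sigma_j .
\]
Under $P_0$, $\chi$ has mean $0$ and variance $\binom{|S|}{k}^{-1}$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the divergence $\mathrm{KL}(P_0\|P_\theta)$ of this slot is at most $\frac14\binom{|S|}{k}^{-1}$. At most $\binom{|S|}{k}$ parameters are contained in $S$. So the divergences sum over $\theta$ to at most $1/4$, whatever assignment is played.

By the chain rule, the divergences of $M$ adaptively chosen slots sum over $\theta$ to at most $M/4$. By the inequalities of Pinsker and Jensen, the cluster is solved with probability at most
\[
m^{-k}+\sqrt{M/(8m^k)} .
\]
This is below $0.55$ if $M\le m^k$. Hence
$M(n,R,\eps)>m^k\ge R_*^{k/4}\ge(n/\eps)^{c\log R_*}$.
\end{IEEEproof}

\subsection{Proof of the Open-Loop Lower Bound}\label{app:open}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:open}]
We keep $\beta$, $k$, $\Delta$ and the reduction to one cluster from Appendix~\ref{app:lower}. Let $m=\lfloor\sqrt n\rfloor$.

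\emph{The cluster.} It has $m$ pairs of links $(j,+),(j,-)$ and a victim. The links of a pair have signal power $1$, receive power $1$ from each other, and hear nobody else. The parameter is $\theta\in\{\pm1\}^m$.

In each slot, draw $\sigma$ uniformly among the vectors of $\{\pm1\}^k$ with product $1$, and let $A=\frac1k\sum_l\sigma_l$. The victim receives power $(1\mp\beta A\theta_j)/m$ from link $(j,\pm)$, so $R=2$ is admissible. Its own signal power is an independent exponential variable of mean $1$.

If the victim shares its channel with the set $S$ of pair links, its interference plus noise is $\lambda_0-\beta uA$, where $\lambda_0=1+|S|/m$ and
\[
u=\frac1m\sum_j\theta_j\big(\ind_{(j,+)\in S}-\ind_{(j,-)\in S}\big).
\]

\emph{No assignment solves the cluster for both $\theta$ and $-\theta$.} Separating the two links of a pair gains $2\log(4/3)>1/2$ and costs the victim at most $2/m$. This improves the assignment under both parameters, so we may assume that all pairs are separated. Then $\lambda_0=2$, and by~\eqref{eq:frullani} the victim's rate is the convex function
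\[
F(u)=\int_0^\infty\frac{e^{-2t}}{1+t}\,\E e^{t\beta uA}\,dt .
\]
We have $\E e^{xA}=\cosh^k(x/k)+\sinh^k(x/k)$, and $k$ is odd. Restricting the integral to $[k,k+1]$ gives
\[
F(1)-F(-1)\ge\frac{2\beta^ke^{-2(k+1)}}{k+2}\ge2\Delta .
\]
The value $u=1$ is attainable under either parameter. So the losses under $\theta$ and $-\theta$ add up to at least $2F(1)-F(u)-F(-u)$. By convexity this is at least $F(1)-F(-1)\ge2\Delta$.

\emph{A fixed schedule cannot distinguish them.} Given $A$, the victim's signal-to-interference-plus-noise ratio has density $p_\lambda(\gamma)=\lambda e^{-\lambda\gamma}$, with $\lambda=\lambda_0-\beta uA$. Let $\E'$ denote the average over all $\sigma\in\{\pm1\}^k$. The unconditional densities under $\pm\theta$ are
\[
\E'\Big[\Big(1\pm\prod_l\sigma_l\Big)p_{\lambda_0-\beta uA}\Big].
\]
Their total variation distance is $\|\E'[\prod_l\sigma_l\cdot p_{\lambda_0-\beta uA}]\|_1$. The function in this norm is a $k$-fold central difference. It equals $(-\beta u/k)^k$ times an average of $\partial_\lambda^kp_\lambda$ over values $\lambda\ge\lambda_0-|u|\ge1$. For such $\lambda$,
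\[
\|\partial_\lambda^kp_\lambda\|_1\le\int_0^\infty(\lambda\gamma^k+k\gamma^{k-1})e^{-\lambda\gamma}d\gamma\le2\,k! .
\]
The distance is therefore at most $2|u|^k$.

In an open-loop schedule, $S$ is independent of $\theta$. Khintchine's inequality then gives $\E|u|^k\le(k/m)^{k/2}$. Over $M$ slots, the mean total variation distance between the observations under $\theta$ and under $-\theta$ is at most $2M(k/m)^{k/2}$. Since no output solves both, the cluster is solved with probability at most
\[
\tfrac12+M(k/m)^{k/2}.
\]
This is at most $0.55$ if $M\le(m/k)^{k/2}/20$. By~\eqref{eq:k}, $m/k\ge n^{1/7}$ for large $n$. As $k=\Theta(\log(n/\eps))$, the theorem follows.
\end{IEEEproof}

\end{document}
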